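# Adaptive ADMM without Condition Numbers: Linear Convergence from Coordinatewise Spectral Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) is often run with a penalty that is tuned during the iteration. The existing theory of spectral tuning shows that adaptation does no harm if it dies out. We prove that adaptation can remove the dependence of ADMM on conditioning. We consider convex problems with $p$ linear constraints in which one objective term is separable, and give each constraint its own secant-based penalty. ADMM, with no other modification, then produces an $\varepsilon$-accurate weighted average in $O(p\log(pD/\varepsilon))$ iterations. Here $D$ bounds the sizes of a solution, a strictly feasible point and the initial data. No smoothness, strong convexity or error bound is assumed. In particular, ADMM solves linear programs in polynomially many iterations. We also show that the scalar spectral method ARADMM, run without its cap on adaptivity, can diverge on a strongly convex quadratic in the plane.

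## 1. Introduction

Sparse regression, support vector machines, total variation denoising, and linear and quadratic programming all have the form

$$\min_{u\in\mathbb R^n,\ v\in\mathbb R^p}\ h(u)+g(v)\quad\text{subject to}\quad Au+v=b,\qquad g(v)=\sum_{i=1}^p g_i(v_i),\tag{1}$$

with $h$ and all $g_i$ closed, proper and convex. Given a vector $\tau$ of positive penalties, one iteration of ADMM [5] is

$$u^+\in\arg\min_u\ h(u)+\tfrac12\|b-Au-v+\lambda/\tau\|_\tau^2,\tag{2}$$

$$v^+=\arg\min_{v'}\ g(v')+\tfrac12\|b-Au^+-v'+\lambda/\tau\|_\tau^2,\tag{3}$$

$$\lambda^+=\lambda+\tau\,(b-Au^+-v^+).\tag{4}$$

Products and quotients of vectors are entrywise, and $\|x\|_\tau^2=\sum_i\tau_ix_i^2$.

The penalty matters even when $p=1$. When minimizing $4\varepsilon v$ over $[0,1]$ from $v=1$, ADMM moves by $4\varepsilon/\tau$ per iteration. It therefore needs order $\tau/\varepsilon$ iterations to reach accuracy $\varepsilon$.

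Xu, Figueiredo, Yuan, Studer and Goldstein [1] tune a scalar penalty and a relaxation parameter by Barzilai–Borwein secant estimates [4]. Their method, ARADMM, is much faster than untuned ADMM in experiments. Its convergence proof relies on a summable cap on adaptivity. The proof gives no rate and makes no use of the secants. This leaves two questions. Can spectral tuning provably make ADMM fast? Does ARADMM converge without the cap, as the experiments suggest?

### 1.1 Overview & contributions

Our main result, Theorem 1, answers the first question. With one spectral penalty per constraint, iteration (2)–(4) needs $O(p)$ steps per digit of accuracy, whatever the conditioning of $h$, $g$ and $A$. The iterates are never restarted, damped or extrapolated, and no barrier is added to the problem. The penalty rule stores $O(p)$ numbers and sees $h$ and $A$ only through the iterates.

Section 3 gives the assumptions, Section 4 the rule, and Section 5 the proof. Section 6 treats applications, with closed forms for linear and quadratic programs. Section 7 answers the second question in the negative.

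## 2. Related work

With a fixed penalty, ADMM has an $O(1/k)$ ergodic rate [7] and a monotone residual [8]. Linear rates are known under smoothness and strong convexity [9], for piecewise linear-quadratic problems [10], and for restarted methods on linear programs [11]. These iteration bounds grow polynomially with a condition number or error-bound constant, which can be exponential in the input length.

Residual balancing [6] and spectral penalties [1, 2], including penalties that differ across nodes [3], have been analyzed under summable adaptation. More recent adaptive methods linearize ADMM [12] or use online scaling [13]. Per-constraint penalties appear in quadratic programming solvers [14, 15, 16], and [17] studies them once the active set has settled. We know of no earlier penalty rule that gives ADMM a polynomial iteration bound, even for linear programs.

Polynomial bounds are classical for other algorithms. Interior point methods need $O(\sqrt p\log(1/\varepsilon))$ Newton or proximal Newton steps [18, 19], which is a better dependence on $p$ than ours. ADMM has served as their inner solver [20]. Chubanov [21] obtains a polynomial method by combining projections with coordinate rescaling.

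We borrow several ideas from that literature. Our reference distribution is an exponential family of the kind behind the entropic barrier [23]. For linear inequalities, our gain function resembles the Tanabe–Todd–Ye potential [22]. Weighting iterates to certify accuracy is standard for cutting-plane methods [24]. The new ingredient is that ADMM itself, steered only through its penalties, supplies enough good cuts.

## 3. Convergence theory

We write $w=(v,\lambda)$ for a primal-dual pair and set $F(w)=g(v)+g^*(\lambda)$, where $g^*$ is the Fenchel conjugate. Thus $F(w)\ge\langle v,\lambda\rangle$, with equality exactly when $\lambda\in\partial g(v)$.

The method starts from a pair $w_0$ with $\lambda_0\in\partial g(v_0)$ and a pair $\bar w_0$ in the interior of the domain of $F$. Both can be chosen coordinate by coordinate, without regard to the constraint.

**Assumption 1.** Subproblem (2) is solvable for all $v$, $\lambda$ and $\tau>0$. There are $u^*$ and $w^*=(v^*,\lambda^*)$ with
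$$Au^*+v^*=b,\qquad A^T\lambda^*\in\partial h(u^*),\qquad \lambda^*\in\partial g(v^*).$$

**Assumption 2.** For a known number $D\ge2$, there is a pair $w^\circ=(b-Au^\circ,\lambda^\circ)$ such that

- $h(u^\circ)+h^*(A^T\lambda^\circ)-\langle b,\lambda^\circ\rangle\le D$;
- $F\le D$ on the $\ell_\infty$-balls of radius $1/D$ around $w^\circ$ and $\bar w_0$;
- $w^*$, $w^\circ$, $w_0$ and $\bar w_0$ have Euclidean norm at most $D$.

Assumption 2 quantifies primal and dual strict feasibility. The method does not know $w^\circ$. Only $\log D$ enters the iteration count, so a crude overestimate of $D$ is enough.

In Section 5 we prove that $O(p\log(pD/\varepsilon))$ iterations bring both the objective error and the constraint violation of a weighted average below $\varepsilon$.

## 4. CSADMM: Coordinatewise spectral ADMM

The rule in [1] fits a linear model to a secant of $\partial g$ and trusts the fit when the two increments are well correlated. In a single coordinate, nonzero increments are always perfectly correlated, so we fit one coordinate at a time. The secant we would like to use joins the iterate to the solution. We replace the unknown solution by a random reference point whose distribution is learned from the iterates.

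### 4.1 Interpretation of an ADMM step as a cut

Associate with a step the intermediate pair
$$\hat w=(\hat v,\hat\lambda),\qquad \hat v=b-Au^+,\qquad\hat\lambda=\lambda+\tau(\hat v-v).$$
The optimality conditions of (2) and (3) are $A^T\hat\lambda\in\partial h(u^+)$ and $\lambda^+\in\partial g(v^+)$. By monotonicity of $\partial h$, any two intermediate pairs satisfy
$$\langle\hat v-\hat v',\hat\lambda-\hat\lambda'\rangle\le0.\tag{5}$$
The same holds with $w^*$ in place of $\hat w'$.

For any pair $w$, define the separable convex function
$$\begin{aligned}\ell_w(\xi,\beta)&=F(\xi,\beta)-\langle\lambda,\xi\rangle-\langle v,\beta\rangle+\langle v,\lambda\rangle\\&=\big[F(\xi,\beta)-\langle\xi,\beta\rangle\big]+\langle v-\xi,\lambda-\beta\rangle .\end{aligned}\tag{6}$$
By (5), each step gives a valid cut $\ell_{\hat w}(w^*)\le0$.

### 4.2 Spectral penalty rule

Set $\hat w_0=\bar w_0$ and $\alpha_0=t_0=D^{-2}$. Suppose the intermediate pairs $\hat w_1,\hat w_2,\dots$ have received weights $\alpha_k\ge0$. Put
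$$t=\sum_{k\ge0}\alpha_k,\qquad \bar w=\frac1t\sum_{k\ge0}\alpha_k\hat w_k,\qquad\Phi=\sum_{k\ge0}\alpha_k\ell_{\hat w_k},\qquad Z=\int_{\mathbb R^{2p}} e^{-\Phi}.$$
The *reference distribution* $\pi$ has density $e^{-\Phi}/Z$. Under $\pi$, the $2p$ coordinates of $(\xi,\beta)$ are independent, with densities proportional to
$$e^{-t\,(g_i(\xi_i)-\bar\lambda_i\xi_i)}\qquad\text{and}\qquad e^{-t\,(g_i^*(\beta_i)-\bar v_i\beta_i)}.$$
So $\pi$ is determined by $(t,\bar w)$. Writing $\mathbb E$ for expectation under $\pi$, we define the spectral penalty
$$\sigma_i=\frac{\mathbb E|\lambda_i-\beta_i|}{\mathbb E|v_i-\xi_i|}\in(0,\infty).\tag{7}$$
All expectations used by the method reduce to one-dimensional integrals, and the method is deterministic.

### 4.3 Estimation of the weights

Giving weight $\alpha$ to a new pair $\hat w$ has *gain*
$$\kappa(\alpha)=-\log\mathbb E\,e^{-\alpha\ell_{\hat w}}+8p\log(1+\alpha/t).\tag{8}$$
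This is the resulting increase in $8p\log t-\log Z$. The function $\kappa$ is concave and upper semicontinuous, and $\kappa(0)=0$.

We maximize $\kappa$ and *accept* the iteration if the gain is at least $\kappa_0$, a small absolute constant fixed in Lemma 3. Otherwise the iteration is *skipped*, meaning that it receives weight zero. ADMM continues from $w^+$ in both cases.

### 4.4 Safeguarding

Setting $\tau=\sigma$ at every step could change the penalties abruptly. Define
$$X_i=\sqrt{\tau_i}\;\mathbb E|v_i-\xi_i|,\qquad Y_i=\frac{\mathbb E|\lambda_i-\beta_i|}{\sqrt{\tau_i}},\qquad V=\|X-Y\|^2,\qquad G=\mathbb E\,\ell_w .$$
Since $X_i/Y_i=\tau_i/\sigma_i$, the quantity $V$ measures the mismatch between $\tau$ and $\sigma$. We correct the mismatch only when it is large compared with $G$, and then only by a bounded factor. Changes of $\sigma$ caused by an update of $\pi$ are passed on to $\tau$ in full.

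### 4.5 CSADMM algorithm

**Algorithm 1.** The inputs are $w_0$, $\bar w_0$, $D$ and a target weight $T$. Set $w=w_0$, $\bar w=\bar w_0$, $t=t_0$ and $\tau=(1,\dots,1)$. While $t<T$:

1. If $V>10^4G$, set $\tau_i\leftarrow\operatorname{median}\{\tau_i/4,\ \sigma_i,\ 4\tau_i\}$ for all $i$.
2. Perform the ADMM step (2)–(4), form $\hat w$, and set $w\leftarrow w^+$.
3. Maximize (8) over $\alpha\in[0,T]$, and call the maximum $\kappa$.
4. If $\kappa\ge\kappa_0$, give $\hat w$ the weight $\alpha$ and update $(t,\bar w)$. Then set $\tau_i\leftarrow\tau_i\,\sigma_i^{\rm new}/\sigma_i^{\rm old}$, where (7) is evaluated at the current $w$ under the new and the old $\pi$.

The output is $\bar u=\sum_{k\ge1}\alpha_ku_k/(t-t_0)$ together with $\bar v$, where $u_k$ is the solution of (2) at iteration $k$.

## 5. Proofs of convergence theorems

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The quantities attached to an iteration are evaluated just before line 2. Besides $X,Y,V,G$, they are
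$$r=\sqrt\tau\,(\hat v-v),\qquad R=\|r\|^2,\qquad \zeta=\sqrt\tau\;\mathbb E(v-\xi)+\frac{\mathbb E(\lambda-\beta)}{\sqrt\tau},\qquad\hat G=\mathbb E\,\ell_{\hat w},$$
$$\nu=p/t,\qquad\Lambda=R+V+\nu,\qquad S=G+\|X\|^2+\|Y\|^2 .$$
A superscript $+$ denotes the value at $w^+$ with the same $\tau$ and $\pi$.

When studying one step we may take $\tau=1$. This amounts to multiplying primal coordinates by $\sqrt{\tau_i}$ and dividing dual ones by $\sqrt{\tau_i}$, which leaves the quantities above unchanged. With $(\Delta v,\Delta\lambda)=w^+-w$, we then have
$$\Delta v+\Delta\lambda=r,\qquad\Delta v_i\,\Delta\lambda_i\ge0,\qquad\hat w=w+(r,r)=w^++(\Delta\lambda,\Delta v).\tag{9}$$

**Lemma 1.**

(a) Every step satisfies
$$\hat G=G+\langle r,\zeta\rangle+R,\qquad\zeta^+=\zeta+r,\qquad\sqrt{V^+}\le\sqrt V+\sqrt R,\qquad\sqrt{S^+}\le\sqrt S+2\sqrt R .$$

(b) If each penalty changes by a factor in $[1/K,K]$ before the next step, then the next value of $R$ is at most $KR$.

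*Proof.* (a) The two identities follow from (6) and (9). We also have $|X_i^+-X_i|\le|\Delta v_i|$, $|Y_i^+-Y_i|\le|\Delta\lambda_i|$ and $|\Delta v_i|+|\Delta\lambda_i|=|r_i|$. This gives the bound on $V^+$. By (6),
$$G^+\le G+\sum_i\big(Y_i|\Delta v_i|+X_i|\Delta\lambda_i|+\Delta v_i\Delta\lambda_i\big).$$
Hence $S^+\le S+\sqrt{5SR}+R$.

(b) First keep the penalties fixed, and let $r'$ be the next residual. By (5) and (9), $\langle r'-\Delta\lambda,\,r'-\Delta v\rangle\le0$. Thus $\|r'\|^2\le\langle r',r\rangle$, which is the known monotonicity [8].

Next compare two steps from the same point with penalties $\tau$ and $\tau'$. Let $d,d'$ be the two values of $\hat v-v$, and let $R_1,R_2$ be the two values of $R$. By (5),
$$R_1+R_2\le\sum_i(\tau_i+\tau_i')d_id_i'\le\big(\sqrt K+1/\sqrt K\big)\sqrt{R_1R_2}.$$
This gives $R_2\le KR_1$. ∎

The next lemma is where separability enters.

**Lemma 2.**

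(a) $\|\zeta\|\le\sqrt V+2\sqrt G$ for any penalties, and consequently $\hat G\ge G/2-2(R+V)$.

(b) When line 1 acts, it divides $V$ by at least $4$, does not increase $S$, and increases $\|\zeta\|^2$ by at most $4G$.

(c) $\mathbb E(\ell_{\hat w})_-\le2(G^++R+V)$.

*Proof.* We work in one coordinate and drop its index, so that $G$, $G^+$ and $\ell$ denote the terms belonging to that coordinate. Put
$$x_\uparrow=\mathbb E(\xi-v)_+,\quad x_\downarrow=\mathbb E(v-\xi)_+,\quad y_\uparrow=\mathbb E(\beta-\lambda)_+,\quad y_\downarrow=\mathbb E(\lambda-\beta)_+ .$$
Since $\lambda\in\partial g(v)$,
$$\ell_w=\big[g(\xi)-g(v)-\lambda(\xi-v)\big]+\big[g^*(\beta)-g^*(\lambda)-v(\beta-\lambda)\big],\tag{10}$$
and both brackets are nonnegative. Together with (6), this gives $\ell_w\ge[(v-\xi)(\lambda-\beta)]_+$. By independence,
$$x_\uparrow y_\uparrow+x_\downarrow y_\downarrow\le G.\tag{11}$$

(a) We have $X=x_\uparrow+x_\downarrow$, $Y=y_\uparrow+y_\downarrow$ and $\zeta=x_\downarrow-x_\uparrow+y_\downarrow-y_\uparrow$. Therefore
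$$\zeta+(X-Y)\le2x_\downarrow,\qquad\zeta-(X-Y)\le2y_\downarrow.\tag{12}$$
By (11), $\zeta\le|X-Y|+2\sqrt G$. The bound on $-\zeta$ is symmetric. Taking norms over the coordinates gives the first claim, and Lemma 1(a) then gives the second.

(b) By symmetry, assume $X\ge Y$. Line 1 replaces $(X,Y)$ by $(X/s,sY)$, where $s=\min(2,\sqrt{X/Y})$. This at least halves $X-Y$, keeps it nonnegative, and does not increase $X^2+Y^2$. It leaves $G$ unchanged.

Write $\zeta=a+e$ with $a=\mathbb E(v-\xi)$ and $e=\mathbb E(\lambda-\beta)$. The new value is $\zeta'=a/s+se$. If $|a|/s\ge s|e|$, then $a^2/s^2+s^2e^2\le a^2+e^2$, so $|\zeta'|\le|\zeta|$.

Otherwise suppose $e>0$, the case $e<0$ being symmetric. In the new scaling, $0<\zeta'\le2se\le2y_\downarrow$. Also $\zeta'\le2x_\downarrow$ by (12), because $X\ge Y$ still holds. So $\zeta'^2\le4G$ by (11).

(c) By symmetry, assume $r\ge0$, so that $\Delta v,\Delta\lambda\ge0$. By (6) and (9),
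$$\ell_{\hat w}=\ell_{w^+}+\Delta v\,(v^+-\xi)+\Delta\lambda\,(\lambda^+-\beta)+\Delta v\,\Delta\lambda .$$
Hence $\mathbb E(\ell_{\hat w})_-\le\Delta v\,x_\uparrow^++\Delta\lambda\,y_\uparrow^+$.

Now $x_\uparrow^+\le X\le|X-Y|+y_\downarrow+y_\uparrow^++r$. Also $\min(x_\uparrow^+,y_\uparrow^+)\le\sqrt{G^+}$, by (11) at $w^+$. Whichever term attains the minimum, we get
$$x_\uparrow^+\le y_\downarrow+M,\qquad\text{where } M=\sqrt{G^+}+r+|X-Y|.$$
Likewise $y_\uparrow^+\le x_\downarrow+M$.

The subgradient inequalities at $w$ and $w^+$ show that the two brackets of (10) at $w^+$ are at least $\Delta\lambda\,(v-\xi)_+$ and $\Delta v\,(\lambda-\beta)_+$, respectively. Thus $\Delta\lambda\,x_\downarrow+\Delta v\,y_\downarrow\le G^+$. It follows that
$$\mathbb E(\ell_{\hat w})_-\le G^++rM\le2\big(G^++r^2+(X-Y)^2\big).$$
Summing over the coordinates proves (c). ∎

We use three standard facts about a nonzero affine function $a$ under a log-concave density. The first and third are in [25], and the second is the degree-one case of [26]:
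$$\mathbb E\,e^{c|a|/\mathbb E|a|}\le2,\qquad\Pr\big(|a|\le\epsilon\,\mathbb E|a|\big)\le C\epsilon\ \ (\epsilon>0),\qquad\Pr(a\le\mathbb Ea)\ge1/e.\tag{13}$$

Let $\Theta=(\Phi-\min\Phi)/t\ge0$. For every pair $w$, the function $\ell_w-\Theta$ is affine on the support of $\pi$. Convexity and a dilation by $2$ about the minimizer of $\Phi$ give the first bound below, and Jensen's inequality gives the second:
$$\mathbb E\,e^{t\Theta/2}\le2^{2p},\qquad\mathbb E\,\Theta\le3\nu .\tag{14}$$
Set $\hat a=\ell_{\hat w}-\Theta$. By (14) and Lemma 2(c),
$$\mathbb E\,\hat a\ge\hat G-3\nu,\qquad\mathbb E\,\hat a_-\le3(G^++\Lambda).\tag{15}$$

**Lemma 3.** Let $\eta=1/625$. There is an absolute constant $\kappa_0>0$ such that every skipped iteration satisfies
$$\hat G+2\nu\le\frac{\eta^2}{62}\,(G^++\Lambda).$$

*Proof.* Suppose the inequality fails. Put $a=\hat a+5\nu$, $\mu=\mathbb Ea$ and $s=\mu+6(G^++\Lambda)$. By (15), $\mathbb E|a|\le s$ and $\mu/s\ge c$.

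For $0\le\alpha\le t$ we have $8p\log(1+\alpha/t)\ge5\alpha\nu$, so $\kappa(\alpha)\ge-\log\mathbb Ee^{-\alpha a}$. By the first fact in (13),
$$\mathbb Ee^{-\alpha a}\le1-\alpha\mu+C\alpha^2s^2\qquad\text{for }0\le\alpha\le c/s.$$
Take $\alpha=c'\mu/s^2$ with $c'$ a small absolute constant. Then $\alpha\le1/\nu\le t<T$, and $\kappa(\alpha)\ge c(\mu/s)^2$. This is bounded below by a positive absolute constant, which we take as $\kappa_0$. The iteration is therefore accepted. ∎

**Lemma 4.** Consider an accepted iteration that does not stop the algorithm. Let $\kappa$ be its gain, and let $\mathbb E'$ denote expectation under the new distribution $\pi'$.

(a) For every nonzero affine $a$, the ratio $\mathbb E'|a|/\mathbb E|a|$ lies in $[e^{-C\kappa},e^{C\kappa}]$.

(b) The ratio $(\mathbb E'\ell_{w^+}+\nu)/(G^++\nu)$ lies in $[e^{-C\kappa},e^{C\kappa}]$.

(c) $G\le e^{C\kappa}(G^++\Lambda)$.

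*Proof.* Since $\kappa\ge\kappa_0$, constant factors can be absorbed into $e^{C\kappa}$. The maximizer satisfies $0<\alpha<T$. By (13) and (14) for $\pi'$, the function $\ell_{\hat w}$ has exponential moments near zero under $\pi'$. So (8) is differentiable at $\alpha$, and
$$\mathbb E'\ell_{\hat w}=-\frac{8p}{t+\alpha}<0,\qquad\mathrm{KL}(\pi'\|\pi)=\kappa-8p\Big[\log\Big(1+\frac\alpha t\Big)-\frac{\alpha}{t+\alpha}\Big]\le\kappa .$$
The variational formula for relative entropy gives, for a function $f\ge0$ and an event $E$,
$$\mathbb E'f\le\kappa+\log\mathbb Ee^f,\qquad\pi'(E)\log\frac1{\pi(E)}\le\kappa+\log2.\tag{16}$$

(a) The upper bound follows from (16) and the first fact in (13). For the lower bound, take $E=\{|a|\le e^{-C\kappa}\mathbb E|a|\}$ with $C$ large. The second fact in (13) and (16) give $\pi'(E)\le1/2$.

(b) By (14) and (16), $\mathbb E'\Theta\le(2\kappa+3)\nu$. Apply (a) to $a=\ell_{w^+}-\Theta$. Since $\ell_{w^+}\ge0$, the functions $|a|$ and $\ell_{w^+}$ differ by at most $\Theta$, and the claim follows.

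(c) We have $\mathbb E'\hat a<0$, so $\pi'(\hat a\le0)\ge1/e$ by (13). By (16), $P:=\pi(\hat a\le0)\ge e^{-C\kappa}$. The second fact in (13) now gives $\pi(\hat a<-cP\,\mathbb E|\hat a|)\ge P/2$. Hence $\mathbb E|\hat a|\le e^{C\kappa}\,\mathbb E\hat a_-$. Combine this with (15) and the bound $\mathbb E\hat a\ge G/2-3\Lambda$ from Lemma 2(a). ∎

**Lemma 5.** Let $T\ge(pD)^2$. At any time, the sum $\mathcal K$ of the accepted gains and the number $m=-\min\Phi$ satisfy
$$\mathcal K\le Cp\log T,\qquad m\le Cp\log T,\qquad\|\bar w\|_1\le D\,(m/t+3D^2).$$
At the first iteration, $S+R+\nu\le T^C$.

*Proof.* For every intermediate pair, with $v^\circ=b-Au^\circ$,
$$\langle\hat\lambda,\hat v-v^\circ\rangle\le h(u^\circ)-h(u^+),\qquad-\langle\hat v,\lambda^\circ\rangle\le h(u^+)+h^*(A^T\lambda^\circ)-\langle b,\lambda^\circ\rangle .$$
Thus $\ell_{\hat w}(w^\circ)\le2D$. Recall that $\ell_{\hat w}(w^*)\le0$. The initial function $\ell_{\bar w_0}$ is at most $2D^2$ at both points. Hence
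$$\Phi(w^*)\le2,\qquad m\ge-2,\qquad\Phi(w^\circ)\le2D^2t .$$

Let $\|d\|_\infty\le1/D$. Then $F(w^\circ\pm d)-F(w^\circ)\le D^2$. The function $\Phi-tF$ is affine with gradient $-t(\bar\lambda,\bar v)$. Choosing the signs of $d$ in the inequality $\Phi(w^\circ+d)\ge-m$ gives the bound on $\|\bar w\|_1$.

We also have $\Phi(w^\circ+d)+\Phi(w^\circ-d)\le6D^2t$. So $\Phi+m\le\Omega:=2m+6D^2t$ on this box. Shrink the box toward the minimizer of $\Phi$ by the factor $1/(1+\Omega)$. By convexity, $\Phi+m\le1$ on the smaller box, so
$$\log Z\ge m-1-2p\log\big(D(1+\Omega)\big).$$

For the initial function $\Phi_0=t_0\ell_{\bar w_0}$, the Fenchel–Young inequality on the box around $\bar w_0$ gives
$$\Phi_0(\xi,\beta)\ge\|(\xi,\beta)\|_1/D^3-1.\tag{17}$$
So the initial value of $Z$ satisfies $Z_0\le e\,(2D^3)^{2p}$. Since $\mathcal K=\log(Z_0/Z)+8p\log(t/t_0)$ and $t\le2T$,
$$\mathcal K+m\le Cp\log T+2p\log(1+m_+)\le Cp\log T+m_+/2 .$$
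As $\mathcal K\ge0$ and $m\ge-2$, the first two bounds follow.

Initially, (14) gives $\mathbb E\Phi_0\le2+3p$, and then (17) gives $\mathbb E\|(\xi,\beta)\|_1\le6pD^3$. Comparing $\ell_{w_0}$ with $\Phi_0/t_0$ shows that $S\le T^C$. Inequality (5) with $w^*$, together with monotonicity of $\partial g$, gives $\|r\|\le4D$ when $\tau=1$. Line 1 multiplies $R$ by at most $4$ and does not increase $S$. Finally, $\nu=pD^2$. ∎

### 5.1 Convergence with adaptivity

Lemma 5 bounds the number of accepted iterations. The remaining task is to charge the skipped iterations to the accepted gains.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $T\ge(pD)^2$. Then Algorithm 1 stops after at most $Cp\log T$ ADMM iterations, and its output satisfies
$$\big|h(\bar u)+g(\bar v)-h(u^*)-g(v^*)\big|+\|A\bar u+\bar v-b\|\ \le\ C\,\frac{p\log T+D^2}{T},$$
where $C$ is an absolute constant. In particular, accuracy $\varepsilon\in(0,1)$ is reached in
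$$O\big(p\log(pD/\varepsilon)\big)$$
iterations, by taking $T$ to be a large constant multiple of $(pD/\varepsilon)^2$.

*Proof.* Put
$$H=S+R+\nu,\qquad\varrho=1+G/\Lambda .$$
Since $V\le\|X\|^2+\|Y\|^2$, every iteration satisfies
$$1/T\le\Lambda\le H,\qquad1\le\varrho\le HT.\tag{18}$$
By Lemmas 1 and 2(b), $\Lambda$ and $H$ grow by at most a factor $C$ from a skipped iteration to the next iteration. Call a skipped iteration *expanding* if $G^+>30(G+\Lambda)$, and *contracting* otherwise.

*Expanding iterations.* Here $V^+\le2\Lambda<G^+$, so line 1 does not act at the next iteration. Thus $\Lambda$ at most triples, and $\varrho$ is multiplied by at least $10$.

During a run of $j$ expanding iterations, the penalties are constant and $R$ does not increase. By Lemma 1(a), $\Lambda$ and $H$ grow by at most a factor $C(1+j)^2$ over the whole run.

*Contracting iterations.* Lemma 3 gives $2\hat G+4\nu\le\eta^2(G+\Lambda)$. With Lemma 2(a), this implies $G\le5\Lambda$, so $\varrho\le6$. In particular, a contracting iteration never directly follows an expanding one. By Lemma 1(a),
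$$\|\zeta^+\|^2=\|\zeta\|^2+2\hat G-2G-R\le\|\zeta\|^2-G-R/2-\nu+\eta^2V .$$
Let $W=\|\zeta\|^2+\eta V$. Since $\eta V^+\le\eta V+8\eta^2V+R/4$,
$$W^+\le W-G-R/4-\nu+9\eta^2V.\tag{19}$$

Let $W^-$ and $V^-$ be the values before line 1 of the same iteration. There are two cases.

- If line 1 acts, then $4G<\eta V^-/4$. Lemma 2(b) gives $W\le W^--\eta V^-/2$ and $V\le V^-/4$.
- If it does not act, then $W=W^-$, $V=V^-$ and $10\eta^2V\le G/2$.

In both cases (19) yields
$$W^--W^+\ge\eta^2\,(G+R+V^-+\nu).$$
Lemma 2(a) gives $W^-\le8G+3V^-$ and $W\le8G+3V$. We conclude that
$$W^+\le(1-\eta^2/8)\,W^-,\qquad\Lambda\le CW^-,\qquad W^+\le C\Lambda .$$
The value $W^+$ of a skipped iteration is the value $W^-$ of the next one. Hence a run of $d$ contracting iterations multiplies $\Lambda$ by at most $Ce^{-cd}$. It multiplies $H$ by at most $C^d$, and $\varrho$ by at least $1/6$.

*Accepted iterations other than the last.* By Lemma 4(a), line 4 changes each penalty by a factor between $e^{-C\kappa}$ and $e^{C\kappa}$. It preserves $X_i/Y_i$ and multiplies $X_iY_i$ by at most $e^{C\kappa}$. So it multiplies $V$ and $\|X\|^2+\|Y\|^2$ by at most $e^{C\kappa}$. With Lemmas 1, 2(b) and 4(b), the values $\Lambda',H',G',\varrho'$ at the next iteration satisfy
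$$\Lambda'\le e^{C\kappa}\Lambda,\qquad H'\le e^{C\kappa}H .$$
By Lemma 4(c) and (b),
$$\varrho\le e^{C\kappa}(1+G^+/\Lambda)\le e^{C\kappa}(1+G'/\Lambda)\le e^{C\kappa}\varrho' .$$

*Counting.* Let $N$ be any iteration that the algorithm executes. Among the earlier iterations, let $J$ be the number of accepted ones and $\mathcal K$ their total gain, so that $J\le\mathcal K/\kappa_0$. They split the skipped iterations into $J+1$ groups. Each group is a contracting run followed by an expanding run, and either run may be empty.

Let $N_c$ and $N_e$ count the contracting and expanding iterations. Let $\Sigma$ be the sum of $\log(1+j)$ over the lengths $j$ of the expanding runs. Multiplying the estimates above gives
$$\begin{aligned}\log\Lambda_N&\le\log\Lambda_1+C(\mathcal K+1)+2\Sigma-cN_c,\\ \log H_N&\le\log H_1+C(\mathcal K+1+N_c)+2\Sigma,\\ \log\varrho_N&\ge N_e-C(\mathcal K+1).\end{aligned}$$
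By (18) and Lemma 5, the first line gives $N_c\le C(p\log T+\Sigma)$. The other two lines then give $N_e\le C(p\log T+\Sigma)$.

For every constant $C$ there is a constant $C'$ with $C\log(1+j)\le j/2+C'$ for all $j\ge0$. Thus $C\Sigma\le N_e/2+C'(J+1)$. It follows that $N_e$, $N_c$ and $J$ are all at most $Cp\log T$. This proves the iteration bound.

*Accuracy.* At termination $t\ge T$, so Lemma 5 gives $\|\bar w\|_1\le CD^3$. By the definition of the averages,
$$(t-t_0)(b-A\bar u-\bar v)=t_0(\bar v-\bar v_0).$$
The constraint violation is therefore at most $CD/T$.

Minimizing $\Phi$ explicitly and using $g^*(\bar\lambda)\ge\langle\bar\lambda,v^*\rangle-g(v^*)$, we obtain
$$m=tF(\bar w)-\sum_{k\ge0}\alpha_k\langle\hat v_k,\hat\lambda_k\rangle\ \ge\ t\,[g(\bar v)-g(v^*)]+\sum_{k\ge0}\alpha_k\langle\hat\lambda_k,v^*-\hat v_k\rangle .$$
For $k\ge1$, the last inner product equals $\langle A^T\hat\lambda_k,u_k-u^*\rangle\ge h(u_k)-h(u^*)$. The term $k=0$ is at least $-2$. Also $t_0[g(\bar v)-g(v^*)]\ge t_0\langle\lambda^*,\bar v-v^*\rangle\ge-CD^2$. By convexity of $h$,
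$$(t-t_0)\big[h(\bar u)+g(\bar v)-h(u^*)-g(v^*)\big]\le m+CD^2\le C(p\log T+D^2).$$
In the other direction, the bracket is at least $\langle\lambda^*,A\bar u+\bar v-b\rangle\ge-CD^2/T$. ∎

## 6. Applications

**Linear and quadratic programming.** To minimize $h(u)$ subject to $Au\le b$, let each $g_i$ be the indicator of $[0,\infty)$. Equality constraints can be included in $h$. Take $w_0=0$ and $\bar w_0=(\mathbf 1,-\mathbf 1)$.

Put $P_i=t\bar v_i$ and $Q_i=-t\bar\lambda_i$. Then $-\beta_i$ and $\xi_i$ are exponential with rates $P_i$ and $Q_i$. With $\varphi(x)=x-1+2e^{-x}$, the rule becomes
$$\sigma_i=\frac{Q_i}{P_i}\cdot\frac{\varphi(P_i|\lambda_i|)}{\varphi(Q_iv_i)},\qquad G=\sum_i\Big(\frac{v_i}{P_i}+\frac{|\lambda_i|}{Q_i}\Big),$$
$$\kappa(\alpha)=\alpha\langle\hat v,\hat\lambda\rangle+\sum_i\Big[\log\Big(1+\frac{\alpha\hat v_i}{P_i}\Big)+\log\Big(1-\frac{\alpha\hat\lambda_i}{Q_i}\Big)\Big]+8p\log\Big(1+\frac\alpha t\Big).$$

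Consider a linear program with integer data of bit length $L$ that is strictly primal and dual feasible. The usual big-$M$ reformulation brings any linear program to this form. Cramer's rule gives $\log D=O(L)$, so Theorem 1 yields $O(p(L+\log(1/\varepsilon)))$ ADMM iterations.

**Sparse regression and total variation.** For the lasso, the elastic net, $\ell_1$-regularized logistic regression and anisotropic total variation denoising, let $h$ be the nonnegative data term and $g$ the regularizer. Assumption 2 holds with $u^\circ=0$ and $\lambda^\circ=0$. The smallest singular value of the data matrix plays no role.

**Support vector machines.** In the primal formulation, $h(u)=\frac12\|u\|^2$ and $g$ is a sum of hinge losses. Assumption 2 holds with $u^\circ=0$ and with $\lambda_i^\circ$ at the midpoint of the domain of $g_i^*$.

## 7. Divergence of the scalar spectral rule

ARADMM [1] uses a scalar penalty $\tau$. It replaces $b-Au^+$ in (3) and (4) by $\gamma\hat v+(1-\gamma)v$, and it updates $(\tau,\gamma)$ after every second iteration. Let $\Delta v$ and $\Delta\lambda$ be the changes over those two iterations, and set
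$$\mathrm{MG}=\frac{\langle\Delta v,\Delta\lambda\rangle}{\|\Delta v\|^2},\qquad\mathrm{SD}=\frac{\|\Delta\lambda\|^2}{\langle\Delta v,\Delta\lambda\rangle},\qquad\chi=\frac{\mathrm{MG}}{\mathrm{SD}} .$$
Then $\sqrt\chi$ is the correlation for $g$. Suppose it exceeds the threshold $\epsilon^{\rm cor}$ while the corresponding test for $h$ fails. In that case ARADMM sets $\gamma=1.1$. It sets $\tau=\mathrm{MG}$ if $\chi>1/2$, and $\tau=\mathrm{SD}-\mathrm{MG}/2$ otherwise. The recommended threshold is $0.2$.

**Theorem 2.** There is a strongly convex quadratic instance of (1) with $p=2$, and an initialization, with the following property. For every $\epsilon^{\rm cor}\in[0,0.6]$, ARADMM without its cap satisfies $v_{8j}=\rho^jv_0$ for all $j$, where $v_0\ne0$ and $|\rho|>1$.

*Proof.* Take $h=0$ on $\mathbb R$, $b=0$, and $A=-(\sqrt{1-q},\sqrt q)^T$. Let $g(v)=\frac12v^T\operatorname{diag}(\delta,1)\,v$ with $\delta>0$ small. Superscripts in parentheses denote coordinates.

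Every $\hat\lambda$ is orthogonal to $A$, and we initialize the stored $\hat\lambda$ at $0$. So the test for $h$ always fails. Start from $v_0=(1,\delta z)$, $\lambda_0=\nabla g(v_0)$, $\gamma=1.1$ and $\tau=1/\theta_0$. We will choose $(q,\theta_0,z)$.

Let $\theta=1/\tau$ and $\Pi=AA^T$. One step is
$$v^++\theta\lambda^+=v+\theta\lambda-1.1\big[(I-\Pi)v+\theta\Pi\lambda\big].$$
This recursion is invariant under the substitution
$$v'=(v^{(2)},-\delta v^{(1)}),\qquad\lambda'=\nabla g(v'),\qquad\theta'=\tau/\delta .$$
The substitution preserves $\chi$, and the choice $\tau=\mathrm{MG}$ becomes $\theta'=\langle\Delta v',\Delta\lambda'\rangle/\|\Delta\lambda'\|^2$.

Write $v=(x,\sqrt{q(1-q)}\,y)$ and $\mu=1-1.1q$. At $\delta=0$, the recursion starts from $(x,y)=(1,0)$ and reads
$$x^+=\mu x-1.1\,q(1-q)(\theta-1)y,\qquad y^+=y+\frac{1.1}{1+\theta}\big[x-(1+(\theta-1)q)y\big].$$
After two steps, $\mathrm{SD}=1$ and
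$$\chi=\frac{q(1-q)y_2^2}{(1-x_2)^2+q(1-q)y_2^2}.$$
Let $q_*=0.09724\ldots$ be defined by $\mu=\sqrt{0.7975}$.

*Steps 1–4, at $\delta=0$ and $q=q_*$.* With $k=1.1/(1+\theta_0)$,
$$1-x_2=0.2025+1.1\,q(1-q)(1.1-2k),\qquad y_2=k\,[2\mu-(1-2q)k].$$
Hence $\chi$ is decreasing in $\theta_0$ on $[1.15,1.5]$. Direct evaluation, to four decimals, gives:

| $\theta_0$ | $x_2$ | $y_2$ | $\chi$ | next $\theta$ | $y_4$ |
|---|---|---|---|---|---|
| 1.15 | 0.7901 | 0.7029 | 0.4961 | 1.3299 | 0.6986 |
| 1.50 | 0.7763 | 0.6299 | 0.4103 | 1.2581 | 0.6772 |

So $0.41<\chi<0.5$ on the whole interval, and the next $\theta$ is $1/(1-\chi/2)$. The difference $y_4-y_2$ has opposite signs at the two endpoints. Throughout the interval, $y_4>0$ and $x_4<x_2$.

*Steps 5–8.* Prescribe $\tau=\delta$ after step 4, so that $\theta'=1$. As $\delta\to0$, the vector $v_4'$ tends to a positive multiple of $(1,0)$. Normalize it, and use the limiting recursion in the primed variables with the index restarted at $0$.

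At $q=q_*$ we find $\chi=0.538\ldots>1/2$ after two steps, so $\theta'$ stays equal to $1$ for $q$ near $q_*$. Then
$$y_2'=0.55\,(0.45+\mu),\qquad y_4'-y_2'=(\mu^2-0.7975)\,y_2' .$$
This difference changes sign at $q_*$.

*Closing the orbit.* Put $\omega=\sqrt{(\theta_0-1)/(1-\delta\theta_0)}$, and consider the three equations
$$(v_8'-v_6')^{(2)}=-\delta\omega\,(v_8'-v_6')^{(1)},\qquad v_4^{(2)}=v_2^{(2)},\qquad z=-\frac{(v_8')^{(1)}}{(v_8')^{(2)}} .$$
Take the box $|q-q_*|\le\epsilon$, $1.15\le\theta_0\le1.5$, $|z|\le z_{\max}$, with $\epsilon$ small and $z_{\max}$ large. At $\delta=0$, the difference of the two sides of each equation has strictly opposite signs on the two faces for $q$, $\theta_0$ and $z$, respectively. These differences are continuous in $(q,\theta_0,z,\delta)$. By the Poincaré–Miranda theorem, the equations have a solution for all small $\delta>0$.

The second equation gives $\chi=1$ and $\mathrm{MG}=\delta$ after step 4, so ARADMM does choose the prescribed penalty. The first equation gives
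$$\mathrm{MG}=\frac{1+\delta\omega^2}{1+\omega^2}=\frac1{\theta_0}\qquad\text{and}\qquad\chi\ge\frac23$$
after step 8, so the penalty returns to its initial value. All four correlations exceed $0.6$, so $\gamma$ remains $1.1$.

The third equation gives $v_8=\rho v_0$ with $\rho=-(v_8')^{(2)}/\delta$, and $|\rho|\to\infty$ as $\delta\to0$. The rule is invariant under scaling of the iterates, so the cycle repeats. ∎

## 8. Conclusion

Penalty adaptation alone gives ADMM a linear rate that depends only on the number of constraints, provided one objective term is separable. The rule that achieves this takes its secants coordinatewise and relative to an estimate of the solution. The scalar rule of ARADMM, which takes secants between recent iterates, can diverge without a cap.

Theorem 1 concerns a weighted average of the iterates and counts iterations in exact arithmetic. Each change of penalties may require a new factorization in (2). We have not optimized the constants, which are large, or tested the rule numerically. It remains open whether the bound holds for the last iterate, and whether penalties alone can reach the factor $\sqrt p$ of interior point methods.
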